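# Halpern's Conditions for Asymptotically Regular Nonexpansive Self-Mappings of Uniformly Smooth Spaces with Application to a Two-Step Inertial Viscosity Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rozyyev and Suantai proved strong convergence, in Hilbert spaces, of a two-step inertial viscosity algorithm whose viscosity parameters satisfy only Halpern's conditions $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Their proof needs averaging weights $\beta_n$ bounded away from $0$ and $1$. We study how far the averaging and the inner product can be removed.

Let $T$ be a nonexpansive mapping that has a fixed point and is asymptotically regular at each point, with no uniformity assumed. Suppose that $T$ acts either on the whole of a uniformly smooth Banach space, or on a closed convex subset of a uniformly convex space with a uniformly Gâteaux differentiable norm. We prove that the viscosity iteration for $T$ converges strongly under Halpern's conditions alone. This covers all closed convex subsets of $L^p$, $1<p<\infty$. When $T$ is defined on the whole space, the two-step inertial algorithm for $T$ converges for arbitrary $\beta_n\in(0,1]$, provided that $\gamma_n\to0$, $\sum\beta_n\gamma_n=\infty$ and the inertial steps are $o(\beta_n\gamma_n)$.

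Two examples limit further improvement. In this class of spaces, asymptotic regularity cannot be replaced by weak convergence of all orbits. The single mapping cannot be replaced by a family of asymptotically regular mappings satisfying condition (Z).

*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J26, 46B08.

*Key words and phrases.* Halpern iteration; inertial viscosity algorithm; asymptotic regularity; uniformly smooth Banach space; strong convergence.

## 1. INTRODUCTION

Many problems of nonlinear analysis ask for a distinguished fixed point of a nonexpansive mapping. Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with duality mapping $J$. Let $T:C\to C$ be nonexpansive and let $F:C\to C$ be a contraction. We are concerned with the following pair of problems.

**Inner-level problem:** find a point of
$$\Gamma:=\operatorname{Fix}(T).\tag{1.1}$$

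**Outer-level problem:** find $x^*\in\Gamma$ such that
$$\langle F(x^*)-x^*,J(q-x^*)\rangle\le0,\qquad\forall q\in\Gamma.\tag{1.2}$$

In a Hilbert space, with $F=I-s\nabla\omega$ and $\omega$ convex, (1.2) says that $x^*$ minimizes $\omega$ over $\Gamma$.

The basic method is
$$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)Tx_n,\tag{1.3}$$
due to Halpern [2] for constant $F$ and to Moudafi [3] in general. Halpern showed that convergence for all $T$ requires
$$\lim_{n\to\infty}\gamma_n=0,\qquad\sum_{n=1}^\infty\gamma_n=\infty.\tag{1.4}$$
Wittmann [4], Shioji and Takahashi [5] and Xu [6] proved convergence under an additional restriction on the variation of $\{\gamma_n\}$. The question of which parameters suffice goes back to Halpern and to Reich [7]. Suzuki [8] showed that (1.4) alone is not enough in general.

For special mappings it is enough. Chidume and Chidume [9] and Suzuki [10] proved this for averaged mappings, and Saejung [11] for strongly nonexpansive mappings, in suitable smooth Banach spaces. Aleyner and Reich [12] treated related schemes for uniformly asymptotically regular semigroups. The mappings in these classes satisfy
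$$\|T^{n+1}x-T^nx\|\to0\tag{1.5}$$
*uniformly on bounded sets*. This uniformity allows (1.5) to be transferred to the sequence (1.3).

Recently, Rozyyev and Suantai [1, Theorem 3.2] obtained convergence under (1.4) for a two-step inertial algorithm in Hilbert spaces, recalled as Algorithm 1 below. They allow a family of nonexpansive mappings satisfying condition (Z), and assume

**(C1)** $0<\epsilon_1\le\beta_n\le\epsilon_2<1$.

For one mapping and constant $\beta\in(0,1)$, their algorithm perturbs the iteration of $(1-\beta)T+\beta T^2$. This operator need not be averaged or strongly nonexpansive, as $Tx=|x|$ on $\mathbb R$ shows, but it always satisfies (1.5). This raises two questions. Is (1.5) by itself, assumed only pointwise, a substitute for (C1)? If so, is the inner product needed?

The difficulty is that the sequence (1.3) is not known in advance to lie in a compact set, so pointwise information does not transfer to it. Moreover, (1.5) does not make the orbits converge in norm [13], or even their Cesàro means [14].

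We work in either of two settings.

**(S1)** $E$ is uniformly smooth and $C=E$.

**(S2)** $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, and $C$ is any nonempty closed convex subset.

Assume that $\Gamma\ne\emptyset$ and that (1.5) holds for each $x\in C$. We prove that (1.3) converges strongly under (1.4) alone, even if $T$ is replaced at each step by an arbitrary positive power of $T$ (Theorem 3.2). When $C=E$, we remove (C1) from the algorithm of [1] for the mapping $T$, with the remaining conditions expressed through $\beta_n\gamma_n$ (Theorem 3.3). Neither Opial's condition nor weak continuity of $J$ is used, so the results apply to $L^p(0,1)$ for all $1<p<\infty$.

In the other direction, we construct a uniformly convex and uniformly smooth space and a linear isometry with weakly null orbits for which both methods can diverge (Theorem 4.1). This is a failure of the Blum–Hanson property. The closest earlier example we know is the power bounded Hilbert space operator of Müller and Tomilov [15].

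Section 2 collects the tools. Section 3 contains the convergence theorems, Section 4 the examples, and Section 5 some concluding remarks.

## 2. PRELIMINARIES

We write $\langle v,\phi\rangle$ for the value of $\phi\in E^*$ at $v\in E$.

**Definition 2.1.** A mapping $T:C\to C$ is *asymptotically regular* if (1.5) holds for every $x\in C$. A sequence $\{T_n\}$ of nonexpansive mappings satisfies *condition (Z)* if, for every bounded sequence with $\|x_n-T_nx_n\|\to0$, all weak cluster points of $\{x_n\}$ are common fixed points.

In both (S1) and (S2), $E$ is reflexive, the normalized duality mapping $J$ is single-valued, and
$$\|x\|^2+2\langle v,Jx\rangle\le\|x+v\|^2\le\|x\|^2+2\langle v,J(x+v)\rangle.\tag{2.1}$$
For each $v$, the function $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets. Hence
$$\|x+tv\|^2=\|x\|^2+2t\langle v,Jx\rangle+o(t)\qquad(t\to0),\tag{2.2}$$
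uniformly for $x$ in bounded sets. If $E$ is uniformly smooth, then (2.2) is also uniform for $v$ in bounded sets, and $E^*$ is uniformly convex. See [16].

**Lemma 2.1** ([17, 18, 19]). *Assume (S1) or (S2), and let $T:C\to C$ be nonexpansive with $\Gamma\neq\emptyset$.*

*(i) Every nonempty bounded closed convex $T$-invariant subset of $C$ contains a fixed point.*

*(ii) There is a nonexpansive retraction $Q:C\to\Gamma$, characterized by*
$$\langle u-Qu,J(q-Qu)\rangle\le0,\qquad\forall u\in C,\ q\in\Gamma.$$

In particular, (1.2) has exactly one solution, the fixed point of the contraction $QF$.

**Lemma 2.2** ([21]). *Let $K$ be a bounded convex subset of a normed space and let $T:K\to K$ be nonexpansive. If $x_0\in K$ and $x_i=(1-\lambda_i)x_{i-1}+\lambda_iTx_{i-1}$ with $\lambda_i\in[0,1]$, then*
$$\pi\,\|x_n-Tx_n\|^2\sum_{i=1}^n\lambda_i(1-\lambda_i)\le(\operatorname{diam}K)^2.$$

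The next lemma is the equality case of an estimate of Bruck [20].

**Lemma 2.3.** *Let $S$ be a nonexpansive self-mapping of a convex subset of a strictly convex space. If $S$ preserves all distances between $x_1,\dots,x_n$, then $S(\sum c_ix_i)=\sum c_iSx_i$ for every convex combination.*

*Proof.* For $n=2$, the image of $c_1x_1+c_2x_2$ is within $c_2\|Sx_1-Sx_2\|$ of $Sx_1$ and within $c_1\|Sx_1-Sx_2\|$ of $Sx_2$. Strict convexity determines this point.

For $n>2$ and $c_n<1$, put $x_i'=(1-c_n)x_i+c_nx_n$ for $i<n$. Then $Sx_i'=(1-c_n)Sx_i+c_nSx_n$, so $S$ preserves the distances between the $x_i'$. Apply induction with the weights $c_i/(1-c_n)$. □

We also use G. Birkhoff's proof of the mean ergodic theorem [22]. It matters here that the proof needs only nonnegative coefficients.

**Lemma 2.4.** *Let $\{\Phi_j\}_{j\ge0}$ be a bounded sequence in a uniformly convex Banach space. Suppose that*
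$$\Big\|\sum_jc_j\Phi_{k+j}\Big\|\le\Big\|\sum_jc_j\Phi_j\Big\|$$
*for all $k\geq0$ and all finitely supported $c_j\ge0$. Then the means $M_{k,n}=\frac1n\sum_{j<n}\Phi_{k+j}$ converge in norm as $n\to\infty$, uniformly in $k$, to a limit independent of $k$.*

*Proof.* Let $\Phi$ be the element of least norm in the closed convex hull of $\{\Phi_j\}$. Given $\varepsilon>0$, choose a convex combination $\sum_{j\le d}c_j\Phi_j$ of norm at most $\|\Phi\|+\varepsilon$. All its shifts obey the same bound. The mean $M_{k,n}$ differs from an average of $n$ such shifts by at most $2d\sup_j\|\Phi_j\|/n$. Thus
$$\limsup_{n\to\infty}\,\sup_k\|M_{k,n}\|\le\|\Phi\|.$$
By uniform convexity, every norm-minimizing sequence in the convex hull converges to $\Phi$. The assertion follows. □

**Lemma 2.5.** *Let $a_n\ge0$ and $t_n\in[0,1]$, with $t_n\to0$ and $\sum t_n=\infty$. Let $\{b_n\}$ be bounded above and*
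$$a_{n+1}\le(1-t_n)a_n+t_nb_n.$$
*Suppose that for each $\delta>0$ there are $\eta>0$ and integers $N,n_0$ with the following property: every finite interval $I\subset[n_0,\infty)$ with $\sum_{n\in I}t_n\le\eta$ contains at most $N$ indices with $b_n>\delta$. Then $a_n\to0$. In particular, this holds if $\limsup b_n\le0$.*

*Proof.* Fix $\delta$, let $M\ge0$ bound $\{b_n\}$ above, and put $c_n=\max\{a_n-\delta,0\}$. Then $c_{n+1}\le(1-t_n)c_n+Mt_n$, and the last term can be omitted when $b_n\le\delta$.

Split a tail of $\mathbb N$ into intervals $I_m=[n_m,n_{m+1})$ with $\eta/2\le\sum_{I_m}t_n\le\eta$. With $e_m=MN\max_{I_m}t_n\to0$, we have
$$c_{n_{m+1}}\le e^{-\eta/2}c_{n_m}+e_m,\qquad c_n\le c_{n_m}+e_m\quad(n\in I_m).$$
Hence $c_n\to0$. Since $\delta$ is arbitrary, $a_n\to0$. □

Finally, we recall ultrapowers [23]. Given an ultrafilter $\mathcal U$ on an index set, $\widehat E$ is the Banach space of bounded families $[x_i]$ in $E$ with norm $\lim_{\mathcal U}\|x_i\|$, modulo families of norm zero. It contains $E$ as the constant families. An ultrapower of a uniformly convex space is uniformly convex, hence reflexive and strictly convex. The ultrapower of $E^*$ embeds isometrically in $(\widehat E)^*$ through
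$$\langle[x_i],[\phi_i]\rangle=\lim_{\mathcal U}\langle x_i,\phi_i\rangle.$$
We fix a Banach limit $\operatorname{LIM}$, that is, a positive shift-invariant linear functional on $\ell^\infty$ with $\operatorname{LIM}1=1$.

## 3. MAIN RESULTS

The standing hypotheses of this section are the following.

- $E$ and $C$ satisfy (S1) or (S2);
- $T:C\to C$ is nonexpansive and asymptotically regular;
- $\Gamma=\operatorname{Fix}(T)\neq\emptyset$, and $Q$ is the retraction of Lemma 2.1;
- $F:C\to C$ is a $\rho$-contraction, $0\le\rho<1$, and $x^*=QF(x^*)$.

Orbits starting in a bounded set may take arbitrarily long to settle down. Our first theorem shows that the *number* of steps at which they violate the inequality of Lemma 2.1(ii) by a fixed amount is nevertheless uniformly bounded.

**Theorem 3.1.** *Let $u\in C$, $p=Qu$ and $R,\delta>0$. There is $N\in\mathbb N$ such that, for every $x\in C$ with $\|x-p\|\le R$,*
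$$\#\{n\ge0:\ \langle u-p,J(T^nx-p)\rangle\ge\delta\}\le N.$$

*Proof.* After a translation, $p=0$. Put
$$K=\{x\in C:\|x\|\le R\},\qquad D_\delta=\{x\in K:\langle u,Jx\rangle\ge\delta\}.\tag{3.1}$$
The set $K$ is $T$-invariant. Suppose that orbits in $K$ can visit $D_\delta$ arbitrarily many times.

**Step 1. Two visits that cannot be distinguished.** Consider pairs $i=(m,G)$, where $m\in\mathbb N$ and $G$ is a finite set of bounded real functions on $K$. Cover the range of $(\chi)_{\chi\in G}$ by finitely many cubes of side $1/m$. Take an orbit with sufficiently many visits to $D_\delta$, and apply the pigeonhole principle to every $m$-th visit. This gives $a_i\in D_\delta$ and $b_i=T^{l_i}a_i$ with
$$l_i\ge m,\qquad|\chi(a_i)-\chi(b_i)|\le1/m\quad(\chi\in G).$$

Let $\mathcal U$ be an ultrafilter containing all sets $\{(m,G):m\ge m_0,\ G\supset G_0\}$. Then $l_i\to\infty$ along $\mathcal U$, and
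$$\lim_{\mathcal U}\chi(a_i)=\lim_{\mathcal U}\chi(b_i)\quad\text{for every bounded }\chi:K\to\mathbb R.\tag{3.2}$$

Let $\widehat C\subset\widehat E$ be the convex set represented by bounded families in $C$. For $j,k\ge0$ define
$$A_j=[T^ja_i],\qquad B_j=[T^jb_i],\qquad S_k[x_i]=[T^{\max\{l_i-k,0\}}x_i].$$
The mapping $S_k:\widehat C\to\widehat C$ is nonexpansive, fixes every point of $\Gamma$, and satisfies $S_kA_{k+j}=B_j$. Therefore
$$\|A_0-A_d\|\ge\|A_j-A_{j+d}\|\ge\|B_0-B_d\|,\qquad\|A_0-q\|\ge\|A_j-q\|\ge\|B_0-q\|$$
for $d\ge0$ and $q\in\Gamma$. Applying (3.2) to $\chi(x)=\|T^jx-T^{j+d}x\|$ and $\chi(x)=\|T^jx-q\|$, for all $j\geq0$, we obtain
$$\begin{aligned}\|A_j-A_{j+d}\|&=\|B_j-B_{j+d}\|=\|A_0-A_d\|,\\ \|A_j-q\|&=\|B_j-q\|=\|A_0-q\|.\end{aligned}\tag{3.3}$$

**Step 2. An ergodic property of the supporting functionals.** Fix any $q\in\Gamma$ and put
$$r=\|A_0-q\|,\qquad U_j=A_j-q,\qquad W_j=B_j-q,$$
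$$\Phi_j=[J(T^ja_i-q)],\qquad\Psi_j=[J(T^jb_i-q)].$$
By (2.1) and (3.3), for all $Y\in\widehat E$,
$$\|U_j+Y\|^2\ge r^2+2\langle Y,\Phi_j\rangle,\qquad\|W_j+Y\|^2\ge r^2+2\langle Y,\Psi_j\rangle.\tag{3.4}$$
By (2.2),
$$\|U_j+tY\|^2=r^2+2t\langle Y,\Phi_j\rangle+o(t),\quad\text{uniformly in }j.\tag{3.5}$$
This holds for each $Y\in E$, and under (S1) for each $Y\in\widehat E$.

Define $\overline\Phi\in E^*$ by $\langle v,\overline\Phi\rangle=\operatorname{LIM}_j\langle v,\Phi_j\rangle$. We claim that every bounded sequence $\{y_k\}\subset C$ satisfies
$$\inf_{j\ge0}\ \liminf_{k\to\infty}\ g_k(j)\le0,\qquad\text{where }g_k(j):=\langle y_k-q,\Phi_{k+j}-\overline\Phi\rangle.\tag{3.6}$$

*Proof of (3.6) under (S1).* Here $\widehat C=\widehat E$. Fix $k$ and $Y\in\widehat E$ with $\|Y\|\le1$. For $t>0$ put
$$Y_t=\frac{S_k(q+tY)-q}{t}.$$
Nonexpansiveness of $S_k$ gives $\|Y_t\|\le1$ and $\|W_j-tY_t\|\le\|U_{k+j}-tY\|$. By (3.4) and (3.5),
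$$\langle Y,\Phi_{k+j}\rangle\le\langle Y_t,\Psi_j\rangle+o(1)\qquad(t\downarrow0).$$
Multiply by finitely supported $c_j\ge0$, sum, let $t\downarrow0$, and take the supremum over $Y$. We get
$$\Big\|\sum_jc_j\Phi_{k+j}\Big\|\le\Big\|\sum_jc_j\Psi_j\Big\|=\Big\|\sum_jc_j\Phi_j\Big\|.$$
The equality is (3.2) for $\chi(x)=\|\sum_jc_jJ(T^jx-q)\|$.

Lemma 2.4 now applies in the ultrapower of $E^*$. By shift invariance of $\operatorname{LIM}$, the limit of the means restricts to $\overline\Phi$ on $E$. Hence
$$\sup_k\Big|\frac1n\sum_{j<n}g_k(j)\Big|\to0\qquad(n\to\infty).$$
If the left side of (3.6) were a number $c>0$, this supremum would be at least $c$ for every $n$. So (3.6) holds.

*Proof of (3.6) under (S2).* Let $R'=\sup_k\|y_k-q\|$ and
$$\mathcal P=\big\{(\langle Y,\Psi_j\rangle)_{j\ge0}:\ Y\in\widehat E,\ \|Y\|\le R'\big\}\subset\ell^\infty.$$
This is a bounded linear image of a ball in a reflexive space. It is therefore weakly compact, and so closed under coordinatewise convergence. We show that it contains $(\langle y_k-q,\Phi_{k+j}\rangle)_{j\ge0}$ for every $k$.

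Fix $k\ge0$ and $n\ge1$, and put
$$v=y_k-q,\qquad s=\frac1{2n},\qquad P=q+s\sum_{j<n}U_{k+j}.$$
By (3.3), $S_k$ preserves all distances between $q,A_k,\dots,A_{k+n-1}$. The points $P$ and $P\pm sU_{k+j}$, $j<n$, lie in their convex hull. Lemma 2.3 gives
$$S_k(P\pm sU_{k+j})=S_kP\pm sW_j.$$

For $0<t\le1$, the point $P+stv$ is a convex combination of $q,A_k,\dots,A_{k+n-1},y_k$, so it belongs to $\widehat C$. Put
$$Y_t=\frac{S_k(P+stv)-S_kP}{st}.$$
Then $\|Y_t\|\le R'$. Comparing $P+stv$ with $P\mp sU_{k+j}$ gives
$$\|W_j\pm tY_t\|\le\|U_{k+j}\pm tv\|\qquad(j<n).$$
Using (3.4) and (3.5) with both signs, we obtain
$$\langle Y_t,\Psi_j\rangle\to\langle v,\Phi_{k+j}\rangle\qquad(t\downarrow0,\ j<n).$$
Since $n$ is arbitrary and $\mathcal P$ is coordinatewise closed, the required sequence belongs to $\mathcal P$.

Each $g_k$ differs from an element of $\mathcal P$ by a constant sequence, and these constants are bounded. Thus $\{g_k\}$ has a weak cluster point $g\in\ell^\infty$. Since $\operatorname{LIM}g_k=0$ for all $k$, we have $\operatorname{LIM}g=0$, and so $\inf_jg(j)\le0$. Also $\liminf_kg_k(j)\le g(j)$ for each $j$. This proves (3.6).

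**Step 3. A minimization problem solved by a fixed point.** We use the Banach limit method of [19], with a penalty term. For $\lambda>0$ and $y\in C$ put
$$\varphi(y)=\operatorname{LIM}_j\|A_j-y\|^2+\lambda\|y\|^2,\qquad\psi(y)=\|A_0-y\|^2+\lambda\|y\|^2.$$
The function $\varphi$ is continuous, convex and coercive. Since $\|A_{j+1}-Ty\|\le\|A_j-y\|$ and $T0=0$, it satisfies $\varphi(Ty)\le\varphi(y)$. Its minimizers therefore form a nonempty bounded closed convex $T$-invariant set. By Lemma 2.1(i), one of them, $q=q_\lambda$, belongs to $\Gamma$. Moreover,
$$\lambda\|q_\lambda\|^2\le\varphi(0)\le R^2.\tag{3.7}$$

Use the notation of Step 2 for this $q$. Differentiating $\varphi$ along segments from $q$, by (3.5), gives
$$\langle y-q,\overline\Phi\rangle\le\lambda\langle y-q,Jq\rangle,\qquad\forall y\in C.\tag{3.8}$$

We show that $q$ also minimizes $\psi$. Let $y\in C$ and $y_k=T^ky$. Then $\|y_k\|\le\|y\|$ and
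$$\|A_{k+j}-y_k\|\le\|A_0-y\|+\|y_{k+j}-y_k\|.$$
For fixed $j$, the last term tends to zero as $k\to\infty$. This is the only use of asymptotic regularity. It follows that
$$\limsup_{k\to\infty}\big(\|A_{k+j}-y_k\|^2+\lambda\|y_k\|^2\big)\le\psi(y).$$
On the other hand, (3.4), (2.1) and (3.8) give
$$\begin{aligned}\|A_{k+j}-y_k\|^2+\lambda\|y_k\|^2&\ge\psi(q)-2\langle y_k-q,\Phi_{k+j}\rangle+2\lambda\langle y_k-q,Jq\rangle\\&\ge\psi(q)-2g_k(j).\end{aligned}$$
Hence $\psi(q)-\psi(y)\le2\liminf_kg_k(j)$ for every $j$. By (3.6), $\psi(q)\le\psi(y)$.

**Step 4. The contradiction.** Differentiate $\psi$ at $q_\lambda$ in the direction $u-q_\lambda$. Since $Qu=0$, Lemma 2.1(ii) gives
$$\lim_{\mathcal U}\langle u-q_\lambda,J(a_i-q_\lambda)\rangle\le\lambda\langle u,Jq_\lambda\rangle-\lambda\|q_\lambda\|^2\le0.$$
By (3.7), $q_\lambda\to0$ as $\lambda\to\infty$. Uniform continuity of $x\mapsto\langle u,Jx\rangle$ on bounded sets now yields $\lim_{\mathcal U}\langle u,Ja_i\rangle\le0$. This contradicts $a_i\in D_\delta$. □

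We can now prove convergence under Halpern's conditions. The choice $m_n=1$ below is the iteration (1.3).

**Theorem 3.2.** *Under the standing hypotheses, let $\{\gamma_n\}\subset[0,1]$ satisfy (1.4), and let $\{m_n\}$ be any sequence of positive integers. For every $x_1\in C$, the sequence*
$$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)T^{m_n}x_n$$
*converges strongly to $x^*$.*

*Proof.* Translate so that $x^*=0$, and put $u=F(0)$. Then $Qu=0$. Take $R>\max\{\|u\|,\|x_1\|\}$ and use the notation (3.1). Define
$$v_1=x_1,\qquad v_{n+1}=\gamma_nu+(1-\gamma_n)T^{m_n}v_n.$$
Then $v_n\in K$, and (2.1) gives
$$\|v_{n+1}\|^2\le(1-\gamma_n)\|v_n\|^2+2\gamma_n\langle u,Jv_{n+1}\rangle.$$

Given $\delta>0$, let $N$ be as in Theorem 3.1, and choose $\varepsilon>0$ such that
$$x,x'\in K,\quad\|x-x'\|\le\varepsilon\quad\Longrightarrow\quad|\langle u,Jx-Jx'\rangle|\le\delta.\tag{3.9}$$
Let $I$ be an interval with first index $n'$ and $\sum_I\gamma_n\le\varepsilon/(2R)$. Since $\|v_{n+1}-T^{m_n}v_n\|\le2R\gamma_n$, we have
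$$\|v_{n+1}-T^{m_{n'}+\dots+m_n}v_{n'}\|\le\varepsilon\qquad(n\in I).$$
The exponents are distinct, so at most $N$ indices $n\in I$ have $v_{n+1}\in D_{2\delta}$. Lemma 2.5 gives $v_n\to0$.

We pass to the contraction by the comparison argument of Suzuki [24]:
$$\|x_{n+1}-v_{n+1}\|\le(1-(1-\rho)\gamma_n)\|x_n-v_n\|+\rho\gamma_n\|v_n\|.$$
By Lemma 2.5 again, $x_n-v_n\to0$. □

We turn to the method of [1], written for one mapping on $C=E$.

**Algorithm 1** (MIVIA [1])

**Initialization:** Choose positive sequences $\{\beta_n\},\{\gamma_n\},\{\tau_n\},\{\xi_n\}$, bounded nonnegative sequences $\{\mu_n\},\{\eta_n\}$, and $x_0,x_1,y_0\in E$.

**Iterative step:** For $n\ge1$, compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\gamma_n)Tw_n+\gamma_nF(w_n),\\ y_n=(1-\beta_n)Tw_n+\beta_nTz_n,\\ x_{n+1}=y_n+\alpha_n(y_n-y_{n-1}),\end{cases}$$
where
$$\theta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad\alpha_n=\min\Big\{\eta_n,\frac{\xi_n}{\|y_n-y_{n-1}\|}\Big\}.$$
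A fraction with zero denominator is read as $+\infty$.

**Theorem 3.3.** *Under the standing hypotheses with $C=E$, every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $x^*$, provided that*

*(D1) $0<\beta_n\le1$;*

*(D2) $0<\gamma_n<1$, $\gamma_n\to0$ and $\sum\beta_n\gamma_n=\infty$;*

*(D3) $\tau_n/(\beta_n\gamma_n)\to0$;*

*(D4) $\xi_n/(\beta_n\gamma_n)\to0$.*

If $\inf\beta_n>0$, then (D2)–(D4) are exactly conditions (C2)–(C4) of [1].

*Proof.* Keep $x^*=0$, $u$, $R$ and $K$ as in the preceding proof. Given $\delta>0$, take $N\ge1$ from Theorem 3.1 and $\varepsilon$ from (3.9).

We first bound the number of terms in $D_{2\delta}$ of any sequence
$$\sigma_{n+1}=T\big((1-\beta_n)\sigma_n+\beta_nT\sigma_n\big),\qquad n\ge n',\quad\sigma_{n'}\in K.\tag{3.10}$$
Every $x\in D_{2\delta}$ satisfies $\|x-Tx\|>\varepsilon/N$. Otherwise $x,Tx,\dots,T^Nx$ would all belong to $D_\delta$. Now (3.10) consists of alternate terms of a sequence as in Lemma 2.2, with parameters $\beta_{n'},1,\beta_{n'+1},1,\dots$. Hence
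$$\sigma_n\in D_{2\delta}\quad\Longrightarrow\quad\sum_{i=n'}^{n-1}\beta_i(1-\beta_i)\le M:=\frac{4R^2N^2}{\pi\varepsilon^2}.\tag{3.11}$$

Put $e_i=1$ if $\beta_i\le1/2$, and $e_i=2$ otherwise. Then
$$\|\sigma_{i+1}-T^{e_i}\sigma_i\|\le2R\min\{\beta_i,1-\beta_i\}\le d_i:=4R\beta_i(1-\beta_i).$$
Group the indices $n$ by the integer part of $\varepsilon^{-1}\sum_{i=n'}^{n-1}d_i$. Each group is an interval, on which the terms $\sigma_n$ are within $\varepsilon$ of one $T$-orbit, taken at distinct times. So each group has at most $N$ terms in $D_{2\delta}$. By (3.11), the total number of such terms is at most
$$N':=N(1+4RM/\varepsilon).$$
This bound does not depend on $n'$ or $\sigma_{n'}$.

Next put $t_n=\beta_n\gamma_n$ and define
$$v_1=x_1,\qquad\zeta_n=(1-\gamma_n)Tv_n+\gamma_nu,\qquad v_{n+1}=(1-\beta_n)Tv_n+\beta_nT\zeta_n.$$
These points lie in $K$. By convexity and (2.1),
$$\|v_{n+1}\|^2\le(1-\beta_n)\|v_n\|^2+\beta_n\|\zeta_n\|^2\le(1-t_n)\|v_n\|^2+2t_n\langle u,J\zeta_n\rangle.$$

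We have $\|\zeta_n-Tv_n\|\le2R\gamma_n$, so $\{Tv_n\}$ satisfies the recursion (3.10) with an error of at most $2Rt_n$ at step $n$. Let $I$ be an interval with first index $n'$, so late that $\gamma_n\le\varepsilon/(4R)$ on $I$, and with $\sum_It_n\le\varepsilon/(4R)$. Starting (3.10) at $\sigma_{n'}=Tv_{n'}$, we obtain $\|\zeta_n-\sigma_n\|\le\varepsilon$ on $I$. Thus at most $N'$ indices $n\in I$ have $\zeta_n\in D_{3\delta}$. Lemma 2.5 gives $v_n\to0$.

Finally,
$$\|y_n-v_{n+1}\|\le(1-t_n)\|w_n-v_n\|+\rho t_n\|w_n\|.$$
Since $\|w_n-x_n\|\le\tau_n$ and $\|x_{n+1}-y_n\|\le\xi_n$, it follows that
$$\|x_{n+1}-v_{n+1}\|\le(1-(1-\rho)t_n)\|x_n-v_n\|+\rho t_n\|v_n\|+\tau_n+\xi_n.$$
By (D3), (D4) and Lemma 2.5, $x_n-v_n\to0$. □

**Remark 3.1.** Under (C1), the same proof works for every nonexpansive $T$ with a fixed point. Indeed, $(I+T)/2$ is asymptotically regular by Lemma 2.2 and has the same fixed points. Theorem 3.1, applied to it, bounds $\|x-Tx\|$ away from zero on $D_{2\delta}$. Hence (3.11) holds for some $M$, and (C1) then bounds $n-n'$ directly. In particular, we recover the single-mapping case of [1, Theorem 3.2].

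## 4. EXAMPLES

Some hypothesis on $T$ is needed in Theorem 3.3. For $T=-I$, $F\equiv u\ne0$, $\beta_n=1$ and no inertia, Algorithm 1 converges to $-u\notin\Gamma$. We show that even weak convergence of all orbits is insufficient in the spaces considered here.

We use two known facts.

**(a)** If one space of a compatible couple $(X_0,X_1)$ is uniformly convex, then the real interpolation space $(X_0,X_1)_{\vartheta,2}$, $0<\vartheta<1$, has an equivalent uniformly convex norm [26].

**(b)** If a Banach space has an equivalent uniformly convex norm, then any group of linear isometries of it preserves an equivalent norm that is both uniformly convex and uniformly smooth [27, Proposition 2.3].

**Theorem 4.1.** *There are a uniformly convex and uniformly smooth space $E$, a linear isometry $V:E\to E$ and $f\in E$ such that:*

*(i) $V^nh\rightharpoonup0$ for every $h\in E$;*

*(ii) with $T=V$, $F\equiv f$ and $x_1=0$, the iteration (1.3) fails to converge strongly for some $\{\gamma_n\}\subset(0,1)$ satisfying (1.4);*

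*(iii) the same is true of Algorithm 1 with $\beta_n=1$ and $\mu_n=\eta_n=0$.*

*Proof.* Let $\Lambda=\{4^\nu:\nu\ge1\}$, and let $f\in\ell^\infty(\mathbb Z)$ be its indicator function. We approximate $f$ by Fourier transforms, using the Riesz product device behind Drury's lemma [25].

For $0<a\le1/2$, let $\pi_a$ be the probability measure on the two-dimensional torus that is the weak* limit of
$$\prod_{\nu=1}^n\big(1+2a\cos(4^\nu s+t)\big)\,\frac{ds\,dt}{4\pi^2}.$$
An integer has at most one finite representation $\sum\epsilon_\nu4^\nu$ with $\epsilon_\nu\in\{-1,0,1\}$. Expanding the product gives
$$\int e^{-\mathrm i(ks+t)}\,d\pi_a=\begin{cases}a^{\sum|\epsilon_\nu|},&\text{if }k=\sum\epsilon_\nu4^\nu\text{ with }\sum\epsilon_\nu=1,\\0,&\text{otherwise.}\end{cases}\tag{4.1}$$
This equals $a$ for $k\in\Lambda$ and lies in $[0,a^3]$ for all other $k$.

For $g=(g_j)$ in the Hilbert sum $\bigoplus_{j\ge1}L^2(\pi_{2^{-j}})$, put
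$$(\mathcal Rg)(k)=\sum_{j\ge1}2^{-j}\int g_j\,e^{-\mathrm iks}\,d\pi_{2^{-j}}.$$
The operator $\mathcal R$ is bounded into $X_1=\ell^\infty(\mathbb Z)$. Its range $X_0$, with the quotient norm, is a Hilbert space. We regard both as real spaces. The shift $(Vh)(k)=h(k-1)$ corresponds to multiplication of $g$ by $e^{\mathrm is}$. It is therefore a surjective isometry of both $X_0$ and $X_1$.

Let $f_j=\mathcal Rg$, where the only nonzero component of $g$ is $g_j=4^je^{-\mathrm it}$. By (4.1),
$$\|f_j\|_{X_0}\le4^j,\qquad\|f-f_j\|_\infty\le4^{-j}.$$
Consider $\mathcal K(\lambda)=\inf_{h\in X_0}(\|h\|_{X_0}+\lambda\|f-h\|_\infty)$. Taking $h=0$ gives $\mathcal K(\lambda)\le\lambda$. For $\lambda\ge1$, taking $h=f_j$ with $4^{j-1}\le\sqrt\lambda<4^j$ gives $\mathcal K(\lambda)\le5\sqrt\lambda$. Thus
$$\int_0^\infty\big(\lambda^{-3/4}\mathcal K(\lambda)\big)^2\,\frac{d\lambda}\lambda<\infty,$$
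which means that $f\in X:=(X_0,X_1)_{3/4,2}$.

The space $X$ embeds continuously in $\ell^\infty(\mathbb Z)$, and $V$ is a surjective isometry of $X$. By (a) and (b), we may give $X$ an equivalent $V$-invariant norm that is uniformly convex and uniformly smooth. Let $E$ be the closed subspace of real-valued $h\in X$ that vanish on the negative integers. Then $f\in E$ and $VE\subset E$.

For $h\in E$, the sequence $\{V^nh\}$ is bounded and tends to zero coordinatewise. Since $E$ is reflexive, it tends to zero weakly. This proves (i), and shows that $\operatorname{Fix}(V)=\operatorname{Fix}(V^2)=\{0\}$ in $E$.

The iterations in (ii) and (iii) are
$$x_{n+1}=(1-\gamma_n)V^dx_n+\gamma_nV^{d-1}f,$$
with $d=1$ and $d=2$, respectively. Put $s_1=0$ and $s_{m+1}=s_m+4^m/d$, and define
$$\gamma_n=\begin{cases}1/(2m),&\text{if }n=s_m+4^\nu/d\text{ with }1\le\nu\le m,\\2^{-n-2},&\text{otherwise.}\end{cases}$$
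The sum of $\gamma_n$ over each block $(s_m,s_{m+1}]$ lies in $[1/2,3/4]$, and (1.4) holds. For $N=s_{m+1}$,
$$x_{N+1}=\sum_{n=1}^N\gamma_n\prod_{j=n+1}^N(1-\gamma_j)\,V^{d(N-n)+d-1}f.$$

Evaluate this at the coordinate $4^m+d-1$. All terms are nonnegative. For each of the $m$ indices $n=s_m+4^\nu/d$, the shifted $f$ has value $f(4^\nu)=1$, and the product is at least $1/4$. Hence $\|x_{N+1}\|_\infty\ge1/8$ for every $m$.

A strong limit of $\{x_n\}$ would be fixed by $V^d$, and so would be zero. Therefore there is no strong limit. □

The theorem of [1] allows a different mapping $T_n$ at each step. In that generality (C1) cannot be removed.

**Example 4.1.** On Euclidean $\mathbb R^3$, let $Le_1=e_2$, $Le_2=e_3$ and $Le_3=0$. Put $T_n=L$ for odd $n$ and $T_n=L^{\mathsf T}$ for even $n$. Both mappings are nonexpansive and nilpotent, hence asymptotically regular. Condition (Z) holds, with common fixed point set $\{0\}$, because $I-L$ and $I-L^{\mathsf T}$ are invertible.

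Run Algorithm 1 with $T_n$ at step $n$, $F\equiv e_2$, $\beta_n=1$, no inertia and $x_1=e_1$. For every choice of $\{\gamma_n\}$ we get $z_n=e_2$, and $x_n$ alternates between $e_1$ and $e_3$.

The last example shows that Theorem 3.2 applies outside the classes of [9, 10, 11].

**Example 4.2.** By [13], there is an averaged self-mapping $G$ of a bounded closed convex set $C_0\subset\ell^2$ with an orbit that does not converge in norm. On $L^p(0,1)$, $1<p<\infty$, let $(Mh)(s)=-s\,h(s)$. Consider
$$T(x,h)=(Gx,Mh)\quad\text{on}\quad C_0\times L^p\subset\ell^2\oplus_2L^p.$$
This mapping is nonexpansive and has a fixed point, and (S2) holds. It is asymptotically regular by Lemma 2.2 and dominated convergence, so Theorem 3.2 applies.

However, $\|M^{n+1}-M^n\|=2$ for all $n$. Thus $T$ is not uniformly asymptotically regular on bounded sets, and in particular it is neither averaged nor strongly nonexpansive. It also has an orbit that does not converge strongly.

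## 5. CONCLUSIONS

In the settings (S1) and (S2), pointwise asymptotic regularity makes Halpern's two conditions sufficient for every nonexpansive mapping with a fixed point. For one such mapping defined on the whole space, it also allows the algorithm of Rozyyev and Suantai to run under (D1)–(D4), without the averaging condition (C1). Theorem 4.1 shows that weak convergence of all orbits cannot serve the same purpose throughout these spaces. Example 4.1 shows that the result does not extend to general families satisfying condition (Z).

We do not claim that asymptotic regularity is necessary for an individual mapping, and the proof gives no rate of convergence. We have also not settled the case of an arbitrary closed convex subset of a uniformly smooth space that is not uniformly convex. Inequality (3.6) is the only part of the proof missing there.

## REFERENCES

[1] Rozyyev, S.; Suantai, S. A new two-steps inertial viscosity algorithm for convex bilevel optimization problems with application to machine learning. *Carpathian J. Math.* **43** (2027), no. 1, 183–198.

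[2] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[3] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[4] Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58** (1992), 486–491.

[5] Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Amer. Math. Soc.* **125** (1997), 3641–3645.

[6] Xu, H.-K. Viscosity approximation methods for nonexpansive mappings. *J. Math. Anal. Appl.* **298** (2004), 279–291.

[7] Reich, S. Some problems and results in fixed point theory. *Contemp. Math.* **21** (1983), 179–187.

[8] Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math.* **92** (2009), 602–613.

[9] Chidume, C. E.; Chidume, C. O. Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.* **318** (2006), 288–295.

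[10] Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc.* **135** (2007), 99–106.

[11] Saejung, S. Halpern's iteration in Banach spaces. *Nonlinear Anal.* **73** (2010), 3431–3439.

[12] Aleyner, A.; Reich, S. An explicit construction of sunny nonexpansive retractions in Banach spaces. *Fixed Point Theory Appl.* **2005** (2005), 295–305.

[13] Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **22** (1975), 81–86.

[14] Bauschke, H. H.; Tran Thanh Tung. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026).

[15] Müller, V.; Tomilov, Y. Quasisimilarity of power bounded operators and Blum–Hanson property. *J. Funct. Anal.* **246** (2007), 385–399.

[16] Takahashi, W. *Nonlinear Functional Analysis*. Yokohama Publishers, Yokohama, 2000.

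[17] Goebel, K.; Kirk, W. A. *Topics in Metric Fixed Point Theory*. Cambridge Univ. Press, Cambridge, 1990.

[18] Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **75** (1980), 287–292.

[19] Takahashi, W.; Ueda, Y. On Reich's strong convergence theorems for resolvents of accretive operators. *J. Math. Anal. Appl.* **104** (1984), 546–553.

[20] Bruck, R. E. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. *Israel J. Math.* **38** (1981), 304–314.

[21] Cominetti, R.; Soto, J. A.; Vaisman, J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* **199** (2014), 757–772.

[22] Birkhoff, G. The mean ergodic theorem. *Duke Math. J.* **5** (1939), 19–20.

[23] Heinrich, S. Ultraproducts in Banach space theory. *J. Reine Angew. Math.* **313** (1980), 72–104.

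[24] Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **325** (2007), 342–352.

[25] Drury, S. W. Sur les ensembles de Sidon. *C. R. Acad. Sci. Paris Sér. A* **271** (1970), 162–163.

[26] Beauzamy, B. *Espaces d'interpolation réels: topologie et géométrie*. Lecture Notes in Math. 666, Springer, Berlin, 1978.

[27] Bader, U.; Furman, A.; Gelander, T.; Monod, N. Property (T) and rigidity for actions on Banach spaces. *Acta Math.* **198** (2007), 57–105.
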